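# Sharp Limits of Anchor Leverage for Top-k Identification with Random Bias Features and Few Contenders

Claude

*Autonomous unpublished manuscript*

## Abstract

If the bias of an LLM judge is linear in $r$ known features, human labels on a few arms can calibrate it on all $N$ arms. We determine how much this saves in the fixed-confidence top-$k$ model of Xie et al., relative to the best human-only allocation. Our main limits take $r\to\infty$ and draw the features independently of the qualities. They assume that $o(r)$ arms carry almost all of the human-only cost, as happens for evenly spaced qualities.

With fair binary features, the saved fraction tends to zero however large $N$ is, even when judge queries are free. With Gaussian features, we find the limiting cost at every judge price. If the closest pair keeps a positive share of the cost, free judges save a vanishing fraction exactly when $r\ge(4-o(1))\ln N$. If its share vanishes, the threshold is $2\ln N$. When that pair carries almost all the cost and $\ln N$ is proportional to $r$, we obtain the limit for every symmetric log-concave feature law.

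## 1 Introduction

LLM judges are cheap, but their errors are systematic. Xie, Shi, Shen, Ma and Jing [1] model these errors as linear functions of $r$ known arm features. They characterize the leading cost $T^*$ of certifying the best $k$ of $N$ arms from judge scores and trusted human labels, called anchors. A label on one arm helps to correct the judges on the others, an effect they call anchor leverage. With free judges, only $r$ unknowns remain in place of $N$. Their cost is the value of an optimization problem, which leaves open how far it falls below the best human-only cost $T_h$.

Take a leaderboard with evenly spaced qualities. A good human-only procedure already spends most of its labels on a few contenders near the cutoff. An anchor elsewhere helps only if it reveals more about their bias than a direct label would, so it must be extreme in a relevant feature direction. More arms supply more extreme anchors, while more features make a well-aligned anchor harder to find. This leads to our question:

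*How many bias features can there be before anchor leverage stops saving labels?*

**Main results.** We answer this for random features when $o(r)$ arms carry almost all the cost.

- For fair binary features, $T^*/T_h\to1$ as $r\to\infty$, with no restriction on $N$ or on prices. Making every point of the feature cube available as an anchor does not change this (Section 4).
- For Gaussian features, the whole feature matrix can be replaced asymptotically by one price, proportional to $r/\ln N$. This gives sharp bounds on the savings, and the free-judge thresholds $4\ln N$ and $2\ln N$ (Section 5).
- For one dominant pair and $\ln N$ proportional to $r$, a Cramér transform gives the limit for all symmetric log-concave laws (Section 6).

Since $T^*$ bounds the cost of every $\delta$-PAC procedure from below, a better algorithm cannot evade the lower bounds.

**Roadmap.** Section 3 rewrites the oracle cost as a family of quadratic inequalities. Lower bounds extend a dual solution of the human-only problem to all possible anchors. Upper bounds build useful measurements out of extreme anchors. The appendices contain the proofs.

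## 2 Related Work

**Limits of judge-assisted evaluation.** Dorner, Nastl and Hardt [2] show that debiasing cannot save more than half the labels when a judge is no more accurate than the evaluated model. Xu et al. [3] show that comparisons alone cannot separate quality from covariate bias. Our obstruction persists with noiseless judges, a correct bias model and full identifiability. The comparisons with human-only labeling in [1] are numerical.

**Linear bandits and experimental design.** Instance-dependent identification costs are known as values of design problems [4, 5, 6]. Elfving [7] relates a single contrast to the symmetric convex hull of the features, and Sagnol [8] treats several contrasts by cone programming. Our Lemma 10 is a two-channel form of this duality.

**Sparse recovery.** For one pair and free judges, Elfving's problem is basis pursuit, and $4\ln N$ is the two-sparse case of the familiar $2s\ln N$ rule [9]. The closest mathematical result is due to Obozinski, Wainwright and Jordan [10]. They show that the group Lasso needs about $2\psi\ln N$ Gaussian measurements to recover a support, where $\psi$ is the squared operator norm of the row-normalized signal.

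Our Gaussian lower bound uses the same least-squares extension and operator norm. We determine the optimal *value*, with two priced channels, and it behaves differently from support recovery. Our top-$k$ dual solutions always have $\psi=2$, yet the threshold for the value can be $2\ln N$. For binary features there is no threshold in $N$ at all.

**Convex geometry.** Theorem 2 uses the classical fact that a Euclidean norm is an average of absolute linear forms. The same averaging transfers null space properties from one vector to several [11, 12]. The inradius estimate for Gaussian polytopes goes back to Gluskin [13], and the use of Cramér transforms for random hulls to Dyer, Füredi and McDiarmid [14].

## 3 Problem Setup

**Model and notation.** Arm $i$ has quality $\mu_i$ and known features $\phi_i\in\mathbb R^r$, the rows of $\Phi$. A judge query costs $c_J$ and returns $\mu_i\mathbf 1+W\phi_i+\mathcal N(0,\Sigma)$, with $W$ unknown. A human query costs $c_h$ and returns $\mu_i+\mathcal N(0,\sigma_h^2)$. Put $\tau=\mathbf 1^\top\Sigma^{-1}\mathbf 1$.

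We measure cost in units of $c_h\sigma_h^2$. One unit of human precision then costs $1$, and one unit of judge precision costs
$$\rho^2=\frac{c_J}{\tau c_h\sigma_h^2}.$$

A *boundary pair* $(p,q)$ has $p$ in the top $k$ and $q$ outside it. There are no ties across the boundary, and we write $d_{pq}=(\mu_p-\mu_q)^2/2$. For judge and human precisions $u,v\in[0,\infty)^N$, let
$$\mathcal E(h,b)=\sum_i\big[v_ih_i^2+u_i(h_i-b_i)^2\big].$$
The profiled divergence in [1, Eq. (13)] is $\mathcal E/2$. Here $h$ is the change in quality, and $b=-\Phi a/\tau$ ranges over the column space $\operatorname{col}\Phi$. By homogeneity, their oracle cost is
$$T^*=\inf_{u,v\ge0}\sum_i(v_i+\rho^2u_i)\quad\text{subject to}\quad(h_p-h_q)^2\le d_{pq}\,\mathcal E(h,b)\tag{1}$$
for all boundary pairs, all $h\in\mathbb R^N$ and all $b\in\operatorname{col}\Phi$.

Every $\delta$-PAC procedure has expected cost at least $T^*\ln(1/(2.4\delta))$ [1, Theorem 5]. We allow $\rho=0$ in (1) and call this *free judges*. It is the limit $c_J\downarrow0$.

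**Goal.** Setting $u=0$ gives the human-only cost
$$T_h=\min\Big\{\sum_iv_i:\ 1/v_p+1/v_q\le d_{pq}\text{ for all boundary pairs}\Big\}.$$
We study $T^*/T_h\le1$. For any of our programs, $T(S)$ denotes its value when only the pairs inside $S$ are constrained.

Let $p_0,q_0$ be the arms ranked $k$ and $k+1$. A *contender set* is any set of arms containing both. Define
$$x_i=\Big|\mu_i-\frac{\mu_{p_0}+\mu_{q_0}}2\Big|,\qquad H(S)=\sum_{i\in S}x_i^{-2},\qquad H=H([N]),\qquad\chi=\frac{H(\{p_0,q_0\})}{H}.$$
Lemma 9 shows that $H/2\le T_h\le2H$. Thus $\chi$ measures the closest pair's share of the cost.

In asymptotic statements, $N,k,\mu,\rho$ may vary along the sequence. They are deterministic, and probabilities refer to $\Phi$.

**Assumption 1 (Few contenders).** We have $r\to\infty$, and there are contender sets $S$ with $|S|=o(r)$ and $H(S^c)=o(H)$.

For evenly spaced qualities and any $k$, the $m$ nearest arms on each side give $H(S^c)\le H/(4m)$, and $\chi\ge8/\pi^2$. So Assumption 1 holds whenever $r\to\infty$.

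Independent uniform qualities are covered by conditioning. Their spacings are proportional to independent exponential variables, whose partial sums grow linearly almost surely. Under this representation, Assumption 1 and $\liminf\chi>0$ hold almost surely.

## 4 Bounded Features: No Threshold in the Number of Arms

Say that $S$ is *shattered at level* $\kappa\in(0,1]$ if, for every $\sigma\in\{\pm1\}^S$, some $b\in\operatorname{col}\Phi$ satisfies $\|b\|_\infty\le1$ and $\sigma_ib_i\ge\kappa$ for all $i\in S$.

**Theorem 2 (Shattering bound).** *For any features, qualities and prices, if a contender set $S$ is shattered at level $\kappa$, then $T^*\ge\kappa^2T_h(S)$.*

At level one, judges and outside anchors cannot reduce the cost of the comparisons in $S$ at all.

**Example 3 (One style attribute).** Let the qualities be evenly spaced with step $\Delta$. Suppose one $\pm1$ feature differs between $p_0$ and $q_0$. Taking $h=b$ equal to that column in (1) gives $T^*\ge8/\Delta^2$.

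A human-only design can give variance $(2j^2-1)\Delta^2/4$ to the $j$th arm on each side. This is feasible because $i^2+j^2-1\le(i+j-1)^2$ for $i,j\ge1$. Hence
$$T_h\le\frac8{\Delta^2}\sum_{j\ge1}\frac1{2j^2-1}<1.36\cdot\frac8{\Delta^2}.$$
Even free judges save less than 27%, for every $N$ and $k$.

Seeing every sign pattern on $S$ as a feature column requires exponentially many features. The next theorem reaches nearly the same conclusion with linearly many.

**Theorem 4 (Binary features).** *For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $S$ be a contender set with $|S|\le cr$ whose feature entries are independent fair signs. With probability at least $1-\varepsilon$,*
$$T^*\ge(1-\varepsilon)T_h(S),$$
*simultaneously for all prices and all choices of the other rows in $[-1,1]^r$. In particular, if all entries are independent fair signs, Assumption 1 implies $T^*/T_h\to1$ in probability.*

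For evenly spaced qualities, boundedness is exactly what makes a large roster unhelpful.

**Corollary 5 (Bounded versus unbounded laws).** *Let the qualities be evenly spaced and the judges free. Draw the entries of $\Phi$ independently from a fixed nondegenerate law.*

1. *If the law is bounded, then for each $\varepsilon>0$ there is $r_0$ such that $\mathbb P(T^*\ge(1-\varepsilon)T_h)\ge1-\varepsilon$ for all $r\ge r_0$ and all $N,k$.*
2. *If the law is unbounded, then for each fixed $r$, $T^*/T_h\to0$ in probability as $N\to\infty$.*

## 5 Gaussian Features: Matching Cost Limits

### 5.1 A single price for anchor leverage

Set
$$\gamma=\frac r{2\ln N},\qquad\Gamma=(1+\rho)^2\gamma.$$
Consider a program in which any information matrix $J$ about the biases can be bought for $\Gamma\operatorname{tr}J$:
$$\overline T=\inf_{u,v\ge0,\ J\succeq0}\ \sum_i(v_i+\rho^2u_i)+\Gamma\operatorname{tr}J\tag{2}$$
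subject to $(h_p-h_q)^2\le d_{pq}[\mathcal E(h,b)+b^\top Jb]$ for all boundary pairs and all $h,b\in\mathbb R^N$. This program does not involve $\Phi$.

**Theorem 6 (Limiting cost).** *If $\Phi$ has independent standard Gaussian entries and Assumption 1 holds, then $(T^*-\overline T)/T_h\to0$ in probability.*

Only $\operatorname{col}\Phi$ enters (1), so the rows may have any common nonsingular covariance.

### 5.2 Savings and thresholds

Define
$$F(x)=\min\{1,\ \rho+(1+\rho)\sqrt x\}^2.$$

**Theorem 7 (Sharp savings bounds).** *Under the hypotheses of Theorem 6,*
$$F\Big(\frac r{4\ln N}\Big)-o_P(1)\ \le\ \frac{T^*}{T_h}\ \le\ F\Big(\frac r{2\ln N}\Big)+o_P(1).\tag{3}$$
*The lower bound is attained up to $o_P(1)$ if $\chi\to1$, and the upper bound if $\chi\to0$. For free judges,*
$$\frac{T^*}{T_h}\le1-\frac{\chi^2}{64}\Big(1-\frac r{4\ln N}\Big)_+^2+o_P(1).\tag{4}$$
*Consequently, for free judges:*

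| Share of the closest pair | $T^*/T_h\to1$ in probability if and only if |
|---|---|
| $\liminf\chi>0$ | $\liminf r/\ln N\ge4$ |
| $\chi\to0$ | $\liminf r/\ln N\ge2$ |

### 5.3 Interpretation

With free judges, measuring a unit direction through extreme anchors costs $\gamma$. This beats a direct label on one arm when $\gamma<1$.

One particular direction, a weighted contrast of the top arms against the rest, is worth twice as much per unit norm. It becomes profitable at $\gamma<2$. The factor two is the largest normalized Laplacian eigenvalue of a bipartite graph, so it does not depend on $k$ or on the gaps. When $\chi\to0$, only a vanishing share of the cost can exploit such correlations, and the threshold returns to $\gamma=1$.

## 6 Other Feature Laws

Let $X,X'$ be independent with a symmetric log-concave density. Write $\Lambda(s)=\ln\mathbb Ee^{sX}$ and $\Lambda^*(y)=\sup_s\{sy-\Lambda(s)\}$, and set
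$$I(t)=\mathbb E\,\Lambda^*\Big(t\,\frac{X-X'}2\Big),\qquad t_\lambda=\sup\{t\ge0:I(t)\le\lambda\}.$$

**Theorem 8 (One dominant pair).** *Let the entries of $\Phi$ be independent copies of $X$, and fix $\rho$. If $r\to\infty$, $(\ln N)/r\to\lambda\in(0,\infty)$ and $\chi\to1$, then $T^*/T_h\to F(t_\lambda^{-2})$ in probability.*

For Gaussian entries, $I(t)=t^2/4$, which recovers the constant four. For uniform entries, $I(t)=\infty$ when $t>1$, so the limit is one for every $\lambda$.

## 7 Discussion and Limitations

Under our assumptions, reducing $N$ unknowns to $r$ does not by itself save labels. Leading-order savings come from anchors with unusually extreme features.

**Many contenders.** Some restriction like Assumption 1 is necessary. If all boundary gaps equal $\Delta$ and judges are free, a G-optimal design [15] gives $T^*\le8r/\Delta^2$, whereas $T_h\ge2N/\Delta^2$. Our limit theorems do not cover costs spread over order $r$ or more arms.

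**Random features.** Theorem 2 and Example 3 are deterministic. The other results need features drawn independently of the qualities. The limits give no numerical prediction for the small, low-rank experiments in [1], and we have not optimized the constant in Theorem 4.

**Costs and algorithms.** Our lower bounds apply to every $\delta$-PAC procedure. Our upper bounds concern the oracle constant $T^*$. We do not use the tracking theorem of [1], and we claim no finite-confidence algorithm that attains these savings.

## A Deterministic Tools

We use two forms of Cauchy–Schwarz. For $a,c\ge0$ and $y,y',d>0$,
$$yt^2+y't'^2\ge\frac{(t+t')^2}{1/y+1/y'},\qquad\inf_{1/y+1/y'\le d}(a^2y+c^2y')=\frac{(a+c)^2}d.\tag{5}$$
When a price is zero, costs obtained from (5) are achieved up to an arbitrarily small excess. This does not affect the infima (1) and (2).

Write $s_i=1$ for top arms and $s_i=-1$ for the others. Put $x_0=x_{p_0}=x_{q_0}$, and note that $d_{pq}=(x_p+x_q)^2/2$ and
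$$T_h(\{p_0,q_0\})=4/d_{p_0q_0}=2/x_0^2=\chi H.$$

### A.1 Removing distant arms

**Lemma 9.** *We have $H/2\le T_h\le2H$. For $T\in\{T^*,T_h,\overline T\}$ and every contender set $S$,*
$$\sqrt{T(S)}\le\sqrt T\le\sqrt{T(S)}+\sqrt{12H(S^c)}.$$

*Proof.* The design $v_i=2x_i^{-2}$ is feasible for $T_h$. Pairing $i$ with the nearest arm across the boundary shows that every feasible human-only design has $1/v_i\le(x_i+x_0)^2/2\le2x_i^2$. This proves the first claim. Clearly $T(S)\le T$.

Let $\mathcal F$ be the quadratic form of a design feasible for $T(S)$. Let $\mathcal F'$ be the human-only form with precision $x_i^{-2}$ on each $i\notin S$ and precision $H(S^c)$ on each of $p_0,q_0$. It costs $3H(S^c)$.

For $i\notin S$, let $i'$ be whichever of $p_0,q_0$ lies on the same side as $i$. For $i\in S$, let $i'=i$. Then $|h_i-h_{i'}|\le x_i\sqrt{2\mathcal F'}$ and $d_{p'q'}\le d_{pq}$. For $0<t<1$,
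$$(h_p-h_q)^2\le d_{pq}\big(\sqrt{\mathcal F}+2\sqrt{\mathcal F'}\big)^2\le d_{pq}\Big(\frac{\mathcal F}{1-t}+\frac{4\mathcal F'}t\Big).$$
Thus $T\le T(S)/(1-t)+12H(S^c)/t$. Optimize over $t$. □

### A.2 Dual certificates

Call nonnegative weights $z_e$ on boundary pairs *admissible* if $\sum_ez_ed_e\le1$. Put $w_i=(\sum_{e\ni i}z_e)^{1/2}$. The human-only program is convex and strictly feasible, so Lagrange duality gives
$$T_h(S)=\max_z\Big\{2\sum_iw_i-\sum_ez_ed_e\Big\},$$
over $z\ge0$ supported inside $S$. Optimizing the scale of $z$ yields
$$\sqrt{T_h(S)}=\max\Big\{\sum_iw_i:\ z\text{ admissible and supported inside }S\Big\}.\tag{6}$$

Define vectors $C_i$, indexed by boundary pairs, by $C_{i,e}=s_i\sqrt{z_e}/w_i$ if $i\in e$ and zero otherwise. Set $C_i=0$ if $w_i=0$. The nonzero $C_i$ are unit vectors, and those on the same side are orthogonal. Their Gram matrix has norm at most two, since
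$$\Big\|\sum_iy_iC_i\Big\|^2=\sum_{z_{pq}>0}z_{pq}\Big(\frac{y_p}{w_p}-\frac{y_q}{w_q}\Big)^2\le2\|y\|^2.\tag{7}$$
Below, vectors may lie in any finite-dimensional Euclidean space containing the pair coordinates.

**Lemma 10.** *Let $z$ be admissible. Suppose vectors $A_j,B_j$ satisfy $\|A_j\|\le1$ and $\|A_j-B_j\|\le\rho$ for every arm $j$. Put $L=\sum_iw_i\langle A_i,C_i\rangle$.*

1. *If $B_j$ is the image of $\phi_j$ under a common linear map, then $\sqrt{T^*}\ge L$.*
2. *If the Gram matrix of the $B_j$ has norm at most $\Gamma$, then $\sqrt{\overline T}\ge L$.*

*Proof.* Let $h^e,b^e\in\mathbb R^N$ collect coordinate $e$ of the $A_j$ and the $B_j$. In part 1, $b^e\in\operatorname{col}\Phi$. For any feasible design,
$$L=\sum_{e=(p,q)}\sqrt{z_e}\,(h^e_p-h^e_q)\le\sum_e\sqrt{z_ed_e\,\mathcal E(h^e,b^e)}\le\Big(\sum_j(v_j+\rho^2u_j)\Big)^{1/2}.$$
In part 2, the last square root also contains $\sum_e(b^e)^\top Jb^e\le\Gamma\operatorname{tr}J$. □

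### A.3 Only boundedly many arms need to be correlated

**Lemma 11.** *For each $\eta\in(0,1)$ there is $m_0$ with the following property. For every instance and contender set $S$, there are admissible weights $z$ supported inside $S$, unit vectors $(U_i)_{i\in S}$, and a set $E\subseteq S$ with $|E|\le m_0$, such that:*

- *each $U_i$ with $i\notin E$ is orthogonal to all other $U_j$;*
- $\sum_iw_i\langle U_i,C_i\rangle\ge(1-\eta)\sqrt{T_h(S)}$.

*Proof.* Put $t=\eta/3$. Round each $x_i$, $i\in S$, up to the nearest value $x_0(1+t)^j$ with integer $j\ge0$. This divides $\sqrt{T_h(S)}$ by at most $1+t$. Weights admissible after rounding are admissible for the original gaps.

Group the arms into classes by side and level $j$. Call a class *small* if it has fewer than $1/t$ members. Choose $j_0\ge0$, depending only on $t$, with
$$\frac2t\sum_{j>j_0}(1+t)^{-2j}\le\frac{t^2}6,$$
and delete the small classes above level $j_0$. By Lemma 9 applied to the rounded instance on $S$, the square root of the cost falls by at most $t\sqrt2/x_0\le t\sqrt{T_h(S)}$. Let $E$ be the union of the remaining small classes. Then $|E|\le2(j_0+1)/t=:m_0$.

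Choose $z$ attaining (6) for the remaining rounded instance, so that $\sum_iw_i\ge(1-2t)\sqrt{T_h(S)}$. The objective in (6) is concave. By averaging, we may take $z$ invariant under permutations within classes.

Let $Q$ be a class that is not small and has positive weights. Its vectors $C_i$ are orthonormal; let $\overline C_Q$ be their mean. For $j\notin Q$, the product $\langle C_i,C_j\rangle$ is constant over $i\in Q$, so $C_i-\overline C_Q\perp C_j$. Using a new orthogonal unit vector $f_Q$, set
$$U_i=C_i-\overline C_Q+|Q|^{-1/2}f_Q\qquad(i\in Q).$$
These vectors are orthonormal, and $\langle U_i,C_i\rangle=1-1/|Q|\ge1-t$.

Put $U_i=C_i$ for arms of $E$ with $w_i>0$. Give each arm of $S$ with $w_i=0$ a new orthogonal unit vector. The required orthogonality then holds, and the sum is at least $(1-t)(1-2t)\sqrt{T_h(S)}\ge(1-\eta)\sqrt{T_h(S)}$. □

### A.4 Buying a direction through anchors

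**Lemma 12.** *If $\Phi^\top\xi=\Phi^\top y$, there is a design of cost $(1+\rho)^2\|y\|_1^2$ with $\mathcal E(h,b)\ge(\xi^\top b)^2$ for all $h$ and all $b\in\operatorname{col}\Phi$.*

*Proof.* Put $g_j=\|y\|_1|y_j|$. Then $(\xi^\top b)^2=(y^\top b)^2\le\sum_jg_jb_j^2$. By (5), the term $g_jb_j^2$ can be supplied on arm $j$ at cost $(1+\rho)^2g_j$. This is the calibration split of [1, Corollary 9]. □

If $\operatorname{conv}\{\pm\phi_j\}$ contains the centered ball of radius $R$, we can take $\|y\|_1\le\|\Phi^\top\xi\|/R$.

We also record the consequence for one pair. Suppose the form $(b_{p_0}-b_{q_0})^2$ is available at price $c^2$. Judge precision $2$ on both arms supplies $((h-b)_{p_0}-(h-b)_{q_0})^2$ at price $4\rho^2$. By (5), the pair can be certified at cost
$$\frac{(2\rho+c)^2}{d_{p_0q_0}}=(\rho+c/2)^2\,T_h(\{p_0,q_0\}).\tag{8}$$

## B Proofs for Bounded Features

### B.1 Proof of Theorem 2

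Choose $z$ attaining (6). Let $g$ be a standard Gaussian vector and put $\sigma_i(g)=\operatorname{sign}\langle g,C_i\rangle$ for $i\in S$, with $\operatorname{sign}0=1$. Let $b^\sigma$ witness shattering for the pattern $\sigma$, and define
$$A_j=B_j=\sqrt{\pi/2}\ \mathbb E\big[b_j^{\sigma(g)}g\big].$$
This is linear in $\phi_j$. For every unit vector $y$,
$$\langle B_j,y\rangle\le\sqrt{\pi/2}\ \mathbb E|\langle g,y\rangle|=1,$$
so $\|B_j\|\le1$. If $w_i>0$, then $\langle B_i,C_i\rangle\ge\kappa\sqrt{\pi/2}\,\mathbb E|\langle g,C_i\rangle|=\kappa$. Apply Lemma 10. □

### B.2 Proof of Theorem 4

Apply Lemma 11 with $\eta=\varepsilon^2/4$. Let $g$ be standard Gaussian on the span of the $U_i$, and put $\sigma_i(g)=\operatorname{sign}\langle g,U_i\rangle$. The signs outside $E$ are independent and fair, so each pattern has probability at most $2^{m_0-|S|}$. Define
$$\Theta(\sigma)=2^{|S|}\sqrt{\pi/2}\ \mathbb E\big[g\,\mathbf 1\{\sigma(g)=\sigma\}\big].$$
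For a uniformly random pattern $\sigma$,
$$\mathbb E[\sigma_i\Theta(\sigma)]=U_i,\qquad\mathbb E|\langle\Theta(\sigma),y\rangle|\le\|y\|,\qquad\mathbb E\|\Theta(\sigma)\|^2\le2^{m_0+1}|S|.\tag{9}$$
The first identity follows by summing over patterns, and the second bound from the triangle inequality. For the third, apply $\|\mathbb E[g\mathbf 1_D]\|^2\le\mathbb P(D)\,\mathbb E[\|g\|^2\mathbf 1_D]$ to each pattern and use $\mathbb E\|g\|^2\le|S|$.

Let $\sigma^1,\dots,\sigma^r$ be the columns of $\Phi$ restricted to $S$. Set
$$B_j=\frac1r\sum_l\phi_{jl}\Theta(\sigma^l),\qquad Z=\sup_{\|y\|\le1}\frac1r\sum_l|\langle\Theta(\sigma^l),y\rangle|.$$
Every row in $[-1,1]^r$ has $\|B_j\|\le Z$. Let $\epsilon_l$ be independent fair signs. Symmetrization and the contraction principle for the 1-Lipschitz map $|\cdot|$ [16], together with (9), give
$$\mathbb E(Z-1)_+\le2\,\mathbb E\Big\|\frac1r\sum_l\epsilon_l\Theta(\sigma^l)\Big\|\le2\sqrt{2^{m_0+1}|S|/r}.$$
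Choose $c$ so that this is at most $\eta$.

Let $Y=\sum_iw_i\langle B_i,C_i\rangle/\sqrt{T_h(S)}$. Then $\mathbb EY\ge1-\eta$ by (9), and $Y\le Z$ by (6). The variable $V=Y/\max\{1,Z\}$ depends only on the rows in $S$, and
$$Y-(Z-1)_+\le V\le1.$$
Thus $\mathbb E(1-V)\le2\eta$, and Markov's inequality gives $\mathbb P(V<1-\varepsilon/2)\le\varepsilon$.

Apply Lemma 10 with both families equal to $B_j/\max\{1,Z\}$. It gives $\sqrt{T^*}\ge V\sqrt{T_h(S)}$ for all prices and all other rows in the cube. This proves the first claim. The second follows from Lemma 9. □

### B.3 Proof of Corollary 5

Let $S$ contain the $m$ nearest arms on each side, or the whole side if it has fewer. By Lemma 9, restricting to $S$ changes $\sqrt{T^*}$ and $\sqrt{T_h}$ by at most $\sqrt{6T_h/m}$.

*Bounded law.* Rescale so that the support has diameter one. Pair the columns and take their differences. This gives $\lfloor r/2\rfloor$ independent vectors in $\operatorname{col}\Phi\cap[-1,1]^N$. For any $\kappa<1$, each entry is at least $\kappa$ with some probability $a>0$, and at most $-\kappa$ with the same probability. So $S$ is shattered at level $\kappa$ except with probability at most $4^m(1-a^{2m})^{\lfloor r/2\rfloor}$. Choose $m$ large, then $\kappa$ near one, then $r_0$, and apply Theorem 2.

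*Unbounded law.* For each coordinate, there are two support points of a row that differ only in that coordinate, by an arbitrarily large amount. Half their difference lies in their symmetric hull. The sample approximates any finite set of support points with probability tending to one. Hence the inradius $R_N$ of $\operatorname{conv}\{\pm\phi_j\}$ tends to infinity in probability.

Lemma 12 supplies $b_i^2$ at price at most $\|\phi_i\|^2/R_N^2$, and free judges convert it to $h_i^2$ by (5). Therefore
$$T^*(S)\le T_h(S)\max_{i\in S}\|\phi_i\|^2/R_N^2=o_P(T_h).$$
Let $N\to\infty$ and then $m\to\infty$. □

## C Proofs for Gaussian Features

### C.1 Bounds on the limiting program

Let $P$ be an optimal human-only design.

**Lower bound.** Choose $z$ attaining (6) for all arms. Put $a=\sqrt{F(\gamma/2)}$, $A_i=aC_i$ and $B_i=(a-\rho)_+C_i$. By (7), the Gram matrix of the $B_i$ has norm at most $2(a-\rho)_+^2\le\Gamma$. Lemma 10 gives
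$$\overline T\ge F(\gamma/2)\,T_h.\tag{10}$$
Since $\overline T\le T_h$, we have $\overline T=T_h$ whenever $\gamma\ge2$.

**Upper bound.** Take $v=0$ and $J$ diagonal, with $1/u_i+1/J_{ii}=1/P_i$. By (5), this is feasible at cost $(\rho+\sqrt\Gamma)^2T_h$. Hence
$$\overline T\le F(\gamma)\,T_h.\tag{11}$$

**The case $\chi\to1$.** In (2), the form $(b_{p_0}-b_{q_0})^2$ has price $2\Gamma$. Equation (8) and Lemma 9 give $\overline T/T_h\le F(\gamma/2)+o(1)$.

**The case $\chi\to0$.** Apply Lemma 11 with $S=[N]$. Put $a=\sqrt{F(\gamma)}$. Set $A_i=aU_i$ and $B_i=(a-\rho)_+U_i$ outside $E$, and set both to zero on $E$. By orthogonality, the Gram matrix of the $B_i$ has norm at most $\Gamma$. Admissibility gives $w_i^2\le1/d_{p_0q_0}=\chi H/4$. So Lemma 10 yields
$$\sqrt{\overline T}\ge a\Big[(1-\eta)\sqrt{T_h}-\tfrac12m_0\sqrt{\chi H}\Big].$$
Let $\chi\to0$ and then $\eta\to0$. This gives $\overline T/T_h\ge F(\gamma)-o(1)$.

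**Strict savings for $\rho=0$ and $\gamma<2$.** Put $t=1-\gamma/2$ and $a=t/T_h$. Define
$$v_i=\frac{P_i}{1+aP_i},\qquad\xi_i=s_iv_i,\qquad J=\frac{a/2}{1-(a/2)\sum_iv_i}\,\xi\xi^\top.$$
The denominator is at least $1-t/2$. Letting the free precisions $u_i$ tend to infinity gives information $\operatorname{diag}(v)+J$ about $h$. By the Sherman–Morrison formula, its inverse is
$$\operatorname{diag}(1/P_i+a)-\tfrac a2\,ss^\top.$$
Each boundary contrast therefore has variance $1/P_p+1/P_q+2a-2a$, so the design is feasible.

Compared with $P$, direct labels cost less by $a\sum_iP_iv_i\ge a\sum_iv_i^2$. The matrix $J$ costs
$$\gamma\operatorname{tr}J\le a\,\frac{1-t}{1-t/2}\sum_iv_i^2\le a(1-t/2)\sum_iv_i^2.$$
Since $v_i\ge P_i/2$, the net saving is at least $t^2\sum_iP_i^2/(8T_h)$. Also $P_{p_0}+P_{q_0}\ge\chi H\ge\chi T_h/2$, so $\sum_iP_i^2\ge\chi^2T_h^2/8$. Thus
$$\overline T/T_h\le1-t^2\chi^2/64.\tag{12}$$

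### C.2 Proof of Theorem 6: lower bound

By (10), replacing $\gamma$ by $\min\{\gamma,2\}$ does not change $\overline T$. Make this replacement in this subsection.

Let $S$ be given by Assumption 1, and let $\Phi_S$ be the matrix of its rows. For large $r$, it has full row rank almost surely. Put $a_j=(\Phi_S^\dagger)^\top\phi_j$. Every $b_S\in\mathbb R^S$ extends to $b=\Phi\Phi_S^\dagger b_S\in\operatorname{col}\Phi$, with $b_j=a_j^\top b_S$.

Take any design feasible for (1). For $j\notin S$, minimizing the $j$th term of $\mathcal E$ over $h_j$ leaves $g_jb_j^2$, where $g_j=u_jv_j/(u_j+v_j)$ and $0/0=0$. By (5), $(1+\rho)^2g_j\le v_j+\rho^2u_j$. The precisions on $S$, together with $J=\sum_{j\notin S}g_ja_ja_j^\top$, are therefore feasible for $\overline T(S)$. Hence
$$\overline T(S)\le\max\Big\{1,\ \gamma\max_{j\notin S}\|a_j\|^2\Big\}\,T^*.\tag{13}$$

The smallest singular value of $\Phi_S$ is at least $\sqrt r-\sqrt{|S|}-t$, except with probability $e^{-t^2/2}$ [17]. Conditionally on $\Phi_S$, the projections of the other rows onto its row space are standard Gaussian in dimension $|S|$. By Gaussian concentration and a union bound, they all have norm at most $\sqrt{|S|}+\sqrt{2\ln N}+t$, except with probability $e^{-t^2/2}$.

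Take $t=r^{1/4}$. With probability tending to one,
$$\max_{j\notin S}\|a_j\|\le(1+o(1))\sqrt{(2\ln N)/r}+o(1).$$
Since $\gamma\le2$ and $\gamma\le r/(2\ln N)$, the factor in (13) is $1+o(1)$. Lemma 9 then gives $T^*\ge\overline T-o_P(T_h)$.

### C.3 Proof of Theorem 6: upper bound

If $r\ge4\ln N$, then $T^*\le T_h=\overline T$. So assume $r<4\ln N$, which forces $N\to\infty$.

Fix $\varepsilon\in(0,1/4)$. The unit sphere has an $\varepsilon$-net of size at most $(3/\varepsilon)^r$, which is polynomial in $N$. For each net point $y$ and large $N$, the Gaussian tail estimate gives
$$\mathbb P\Big(\max_j\phi_j^\top y<(1-\varepsilon)\sqrt{2\ln N}\Big)\le\exp(-N^\varepsilon).$$
Also $\max_j\|\phi_j\|\le4\sqrt{\ln N}$, except with probability $1/N$. So, with probability tending to one, the support function of $\operatorname{conv}\{\pm\phi_j\}$ is at least $R=(1-4\varepsilon)\sqrt{2\ln N}$ on the whole sphere. The hull then contains the ball of radius $R$.

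Choose a deterministic feasible $(u,v,J)$ for (2) with cost at most $\overline T+\varepsilon T_h$. Write $J=\sum_m\xi_m\xi_m^\top$. Applying Lemma 12 to each $\xi_m$ supplies the form $b^\top Jb$ at cost at most
$$(1+\rho)^2\operatorname{tr}(\Phi^\top J\Phi)/R^2.$$
The trace has mean $r\operatorname{tr}J$ and variance $2r\operatorname{tr}J^2\le2r(\operatorname{tr}J)^2$. This cost is therefore $(1+o_P(1))(1-4\varepsilon)^{-2}\,\Gamma\operatorname{tr}J$. Adding $(u,v)$ gives a design feasible for (1). Let $\varepsilon\downarrow0$. □

### C.4 Proof of Theorem 7

Theorem 6 transfers (10)–(12), and the two equality cases in Section C.1, from $\overline T$ to $T^*$. For free judges, $F(x)=\min\{1,x\}$. In the first row of the table, (3) gives sufficiency, and (4) along a subsequence gives necessity. The second row follows from the equality case $\chi\to0$. □

## D Proof of Theorem 8

Write $D=(X-X')/2$ and $D_l=(\phi_{p_0l}-\phi_{q_0l})/2$. By Lemma 9 and $\chi\to1$, it suffices to treat $S=\{p_0,q_0\}$.

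Chernoff's inequality gives $\Lambda^*(x)\le-\ln\mathbb P(X\ge|x|)$, so $\mathbb E\Lambda^*(X)<\infty$. By convexity and symmetry, $I(1)<\infty$. The function $I$ is convex, vanishes at zero and is positive elsewhere. Hence $0<t_\lambda<\infty$, and $I(t)<\lambda$ for $0\le t<t_\lambda$.

Integrable log-concave functions decay exponentially, so the domain of $\Lambda$ is open. Every interior point of the support is therefore the mean of an exponential tilt of $X$.

**Upper bound.** Fix $0<t<t_\lambda$ and $I(t)<\lambda'<\lambda$. Since $I$ is finite slightly beyond $t$, each $tD_l$ lies in the interior of the support almost surely. Let $Q$ be the product of the tilts with means $tD_l$, and let $y=(tD_l)_l$ be its mean.

Draw $(D_l)_l$ and then a point from $Q$. The log-likelihood ratio of $Q$ to the row law at that point is a sum of $r$ independent, identically distributed, integrable terms with mean $I(t)$. By the law of large numbers and Markov's inequality, with probability tending to one, $Q$ gives mass at most $1/(2e)$ to the set where this log-ratio exceeds $r\lambda'$.

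A log-concave law gives mass at least $1/e$ to every closed half-space containing its mean [18]. So every closed half-space containing $y$ has row probability at least $\zeta=e^{-r\lambda'}/(2e)$.

The $\varepsilon$-net theorem [19] states that $O((r/\zeta)\ln(1/\zeta))$ independent samples meet all half-spaces of probability at least $\zeta$, with probability tending to one as $\zeta\to0$. The other $N-2$ rows exceed this number for large $r$. Hence $y$ lies in their convex hull with probability tending to one.

Lemma 12 now supplies $(b_{p_0}-b_{q_0})^2$ at price $4(1+\rho)^2/t^2$. By (8), $T^*/T_h\le F(t^{-2})+o_P(1)$.

**Lower bound.** Fix $t>t_\lambda$, so that $I(t)>\lambda$. Let $f(D)$ maximize $stD-\Lambda(s)$ over $s$ in a compact symmetric interval inside the domain of $\Lambda$. Then $f$ is bounded and odd. By monotone convergence, a large enough interval gives
$$tm-\mathbb E\Lambda(f(D))>\lambda,\qquad m:=\mathbb E[Df(D)]>0.$$
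Define $b\in\operatorname{col}\Phi$ by $b_j=(rm)^{-1}\sum_l\phi_{jl}f(D_l)$. Exchangeability of $X,X'$ and the law of large numbers give $b_{p_0}\to1$ and $b_{q_0}\to-1$ in probability. Conditionally on these two rows, Chernoff's inequality gives
$$\mathbb P\Big(\max_{j\notin S}|b_j|>t\Big)\le2N\exp\Big(-rtm+\sum_l\Lambda(f(D_l))\Big),$$
and the right side tends to zero in probability. Thus $\|b\|_\infty\le\max\{1,t\}+o_P(1)$.

Apply Lemma 10 in one dimension, with $C_{p_0}=1$, $C_{q_0}=-1$, and
$$B_j=(1+\rho)\,b_j/\|b\|_\infty,\qquad A_j=\operatorname{sign}(B_j)\min\{1,\ |B_j|+\rho\}.$$
Its conditions hold because $|B_j|\le1+\rho$. It gives $T^*/T_h\ge F(t^{-2})-o_P(1)$. Letting $t\to t_\lambda$ from both sides completes the proof. □
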